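# On the Multiplicity of Worst-Case Perturbations in Distributed Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of adversarial training often assume that each sample has a single worst-case perturbation. This paper asks whether that can be true at the models that training seeks. We consider two-layer ReLU networks of width $2m$, regularized toward their initialization and attacked in the $\ell_2$ norm. For every separated data set, with high probability, every training sample has $\Omega((m/\log m)^{1/3})$ exactly tied worst-case perturbations at every stationary point. The same holds at the equilibria of consensus and diffusion over any connected graph. At infinite width, the tied perturbations of each sample form a set of Hausdorff dimension at least one, and they do not concentrate on one direction as the attack radius shrinks. As a consequence, the escaping efficiency of all three algorithms in this limit is of exact order $\mu$, the step size, whatever the batch size. We also give data sets on which $\ell_\infty$ attacks force ties in every robust smooth network trained with ordinary weight decay.

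## I. Introduction

Adversarial training replaces each sample by its most harmful perturbation and takes a gradient step there [3]. In a multi-agent system, the steps can be averaged centrally or combined over a graph by the consensus and diffusion strategies [2]. Cao, Yuan and Sayed [1] compare these three algorithms through their *escaping efficiency*, which is the excess risk they maintain near a local minimizer. For weak attacks, step size $\mu$ and batch size $B$, they obtain a noise term of order $\mu/B$ and, for the decentralized methods, a further term of order $\mu^2$.

Their first assumption is that the worst-case perturbation of each sample is unique. Earlier analyses impose the stronger condition of strong concavity [4], [5]. Since a tie is an exact equality between two loss values, one might expect ties to be rare. However, the assumption is used at a minimizer, and a minimizer is not a generic point.

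Madry et al. [3] observe many local maximizers with similar losses. Liu et al. [7] relate jumps of the perturbation to nonsmoothness of the risk. Latorre et al. [6] show by example that, with several maximizers, the usual update need not be a descent direction. In linear models, ties come from a vanishing residual [8] or a vanishing weight [9]. The convergence results for wide networks [10], [11] bound the loss without describing the maximizers. We know of no result that forces ties at trained networks for general data. We therefore address two questions:

- *How many worst-case perturbations does a training sample have at a solution of adversarial training?*
- *What does their multiplicity imply for escaping efficiency?*

The contributions are as follows.

(1) For wide two-layer networks in the kernel regime, we prove that the number of ties grows polynomially with the width. The bound holds for every sample, at every equilibrium of the three algorithms, with no distributional assumption on the data. The reason is that training on an adversarial example raises a conical peak of the margin at that example, which therefore cannot remain the worst case.

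(2) At infinite width, we show that the tied perturbations cannot be covered by countably many curves of finite length. In input dimension $D$, as the radius tends to zero, their directions accumulate on a whole sphere of dimension $D-3$. The escaping efficiency is of order $\mu$ even with full batches.

(3) We show that ties are not confined to the kernel regime. For an open set of data sets with $N$ samples, every robust equilibrium has at least $N^2/4$ worst-case $\ell_\infty$ perturbations in total, for any smooth architecture with a fully connected first layer.

## II. Preliminaries

### A. Problem statement

There are $N$ samples $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$, with $D\ge3$, divided among $K$ agents. Agent $k$ holds $N_k\ge1$ samples, and $k(i)$ denotes the owner of sample $i$. Let $\mathcal B_i=\{z:\|z-x_i\|_p\le\epsilon\}$ and $\ell(t)=\log(1+e^{-t})$. For a model $f(w;z)$ and $\lambda>0$, the risks are

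$$J=\frac1K\sum_kJ_k,\qquad J_k(w)=\frac1{N_k}\sum_{i:\,k(i)=k}\ \max_{z\in\mathcal B_i}\ell\big(y_if(w;z)\big)+\frac\lambda2\|w-w^0\|^2. \tag{1}$$

The worst-case inputs of sample $i$ form the set

$$\mathcal T_i(w)=\operatorname*{argmin}_{z\in\mathcal B_i}\ y_if(w;z). \tag{2}$$

Assumption 1 of [1] requires this set to be a single point. We write $\tilde z=(z,1)$ and $\mathcal X=\bigcup_i\mathcal B_i$. Unmarked norms are Euclidean.

**Assumption 1 (Separated samples).** We have $2\le p<\infty$ and $0<\epsilon\le1$. The sets $\mathcal B_i$ are at mutual distance at least $\gamma>0$, and $\|\tilde z\|\le R$ on $\mathcal X$. □

**Assumption 2 (Two-layer network).** With $m\ge2$ and $\kappa=(2m)^{-1/2}$,

$$f(w;z)=\kappa\sum_{j=1}^m\big[\sigma(\tilde z^{\sf T}w_j^+)-\sigma(\tilde z^{\sf T}w_j^-)\big]. \tag{3}$$

The initialization $w^0$ has $w_j^+=w_j^-=\xi_j$, where the $\xi_j$ are independent with the uniform law $P$ on the unit sphere of $\mathbb R^{D+1}$. The activation $\sigma$ is convex, satisfies $\sigma(t)-\sigma(-t)=t$, and equals $\max(t,0)$ for $|t|\ge\tau$. □

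The choice $\tau=0$ gives the ReLU. Convolving it with a smooth even bump gives a loss that meets the smoothness conditions of [1] on bounded sets. The paired initialization and the penalty in (1) are standard in the kernel regime [15], [16].

Let $I(\xi,z)=\mathbb 1\{\xi^{\sf T}\tilde z>0\}$. The *infinite-width model* is $f(w;z)=\langle w,\phi(z)\rangle$ with $w^0=0$, where $\phi(z)=I(\cdot,z)\tilde z\in L^2(P;\mathbb R^{D+1})$. Its kernel is the tangent kernel of the ReLU network,

$$\Theta(z,z')=\tilde z^{\sf T}\tilde z'\,\frac{\pi-\theta}{2\pi}, \tag{4}$$

where $\theta$ is the angle between $\tilde z$ and $\tilde z'$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $D,p,\lambda,K,N,R,\gamma$.

### B. Distributed adversarial training algorithms

A *mixed attack* on sample $i$ is a probability measure $\rho_i$ on $\mathcal T_i(w_{k(i)})$. Let $a_i\in(0,1)$ be the value of $-\ell'$ at the worst-case margin of that sample. The full-batch gradient of agent $k$ is

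$$g_k=\lambda(w_k-w^0)-u_k,\qquad u_k=\frac1{N_k}\sum_{i:\,k(i)=k}a_iy_i\int\nabla_wf(w_k;z)\,d\rho_i(z). \tag{5}$$

At a corner of $\sigma$, any subgradient is allowed, chosen measurably for each neuron and input.

Let $A$ be a symmetric, doubly stochastic and primitive combination matrix, and let $0<\mu\le1/(2\lambda)$. The three updates are

$$\begin{aligned}
\text{centralized:}\quad&w\leftarrow w-\tfrac\mu K\textstyle\sum_lg_l,\\
\text{consensus:}\quad&w_k\leftarrow\textstyle\sum_lA_{kl}w_l-\mu g_k,\\
\text{diffusion:}\quad&w_k\leftarrow\textstyle\sum_lA_{kl}(w_l-\mu g_l).
\end{aligned} \tag{6}$$

**Definition 1 (Equilibrium).** An equilibrium of an algorithm is a collection of models and mixed attacks for which (6) leaves every model unchanged. □

By the subdifferential rule for maxima [17, Sec. 2.8], every Clarke stationary point of $J$ is an equilibrium of the centralized method. This includes every local minimizer. The implemented algorithms use one adversarial example per sample, which corresponds to point masses $\rho_i$.

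## III. Multiplicity of worst-case perturbations in multi-agent adversarial training

### A. Structure of the equilibria

**Lemma 1 (Unified form).** At any equilibrium of the three algorithms,

$$w_k-w^0=\frac1\lambda\sum_lG_{kl}u_l, \tag{7}$$

where $G$ is a stochastic matrix with $G_{kk}\ge1/(3K)$.

*Proof.* See Appendix A. ∎

From now on, fix a sample $i$ and its owner $k=k(i)$. Define the signed measure

$$\nu=\sum_{i'}y_{i'}b_{i'}\rho_{i'},\qquad b_{i'}=\frac{G_{k,k(i')}\,a_{i'}}{\lambda N_{k(i')}}. \tag{8}$$

Its total variation is at most $1/\lambda$. At infinite width, (7) says that $f(w_k;\cdot)$ equals $\Theta\nu:=\int\Theta(\cdot,z')\,d\nu(z')$. At finite width, it says that the neurons of agent $k$ are

$$w_j^\pm=\xi_j\pm\kappa v_j^\pm,\qquad v_j^\pm=\int s_j^\pm(z')\,\tilde z'\,d\nu(z'). \tag{9}$$

Here $s_j^\pm(z')\in[0,1]$ is the slope of $\sigma$ used by the agent that owns $z'$.

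In particular $\|v_j^\pm\|\le R/\lambda$, and this holds for every agent. Setting $\eta=\tau+\kappa R^2/\lambda$, we obtain

$$s_j^\pm(z')=I(\xi_j,z')\quad\text{whenever }|\xi_j^{\sf T}\tilde z'|>\eta. \tag{10}$$

In both models $|f(w_k;\cdot)|\le R^2/\lambda$ on $\mathcal X$. Hence $a_i\ge c$, and Lemma 1 gives $b_i\ge c$.

### B. Lemmas

We compare a point $z\in\mathcal B_i$ with four nearby admissible points. The $\ell_p$ ball is convex with $C^2$ boundary. Therefore $z$ lies in a Euclidean ball of radius $\epsilon'=c_p\epsilon$ contained in $\mathcal B_i$, where $c_p\in(0,1]$ depends only on $p$ and $D$.

Let $e_0$ be the unit vector from $z$ toward the center of that ball, or any unit vector if $z$ is the center. Complete it to an orthonormal triple $e_0,e_1,e_2$. For $0<r\le\epsilon'/2$, define

$$z_a^\pm=z\pm re_a+\frac{r^2}{\epsilon'}e_0\quad(a=1,2),\qquad \Lambda h=\frac14\sum_{a,\pm}h(z_a^\pm)-h(z). \tag{11}$$

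These points are within $2r$ of $z$. They belong to $\mathcal B_i$, because $(s-r^2/\epsilon')^2+r^2\le\epsilon'^2$ for all $s\in[0,\epsilon']$. Consequently,

$$y_i\Lambda f(w_k;\cdot)\ge0\quad\text{if }z\in\mathcal T_i(w_k). \tag{12}$$

If the gradient and Hessian of $h$ are bounded by a constant on $\mathcal B_i$, then Taylor's formula gives

$$|\Lambda h|\le Cr^2/\epsilon. \tag{13}$$

We measure the concentration of the attack near $z$ by

$$U_r(z)=\int\frac{d\rho_i(z')}{\max\{r,\|z-z'\|\}}.$$

**Lemma 2 (Self-repulsion).** Under Assumption 1, for all $z\in\mathcal B_i$ and $0<r\le\epsilon'/2$,

$$y_i\Lambda\Theta\nu\le-c\,r^2b_iU_r(z)+Cr^2/\epsilon. \tag{14}$$

*Proof.* See Appendix B. ∎

The usual linearization estimate compares the network with $\Theta\nu$ up to an error of order $m^{-1/2}$. We need an accuracy near $m^{-2/3}$, which holds for the difference operator $\Lambda$.

**Lemma 3 (Approximation error).** Under Assumptions 1 and 2, fix $r$ with $\max\{\eta,m^{-1/2}\}\le r\le\epsilon'/2$. With probability at least $1-1/m$ over the initialization, for all equilibria, all $i$ and all $z\in\mathcal B_i$,

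$$\big|\Lambda f(w_k;\cdot)-\Lambda\Theta\nu\big|\le C\Big(\frac{r^2}\epsilon+\eta r\,b_iU_r(z)+\sqrt{\frac{r\log m}m}\Big). \tag{15}$$

*Proof.* See Appendix C. ∎

### C. Number of worst-case perturbations

**Theorem 1 (Finite width).** Under Assumptions 1 and 2, let

$$r=C_0\max\Big\{\tau,\ m^{-1/2},\ \Big(\frac{\epsilon^2\log m}m\Big)^{1/3}\Big\},$$

where $C_0\ge1$ is a sufficiently large constant. With probability at least $1-1/m$, the following holds for every graph, every step size $\mu\le1/(2\lambda)$, every equilibrium of the three algorithms and every sample $i$:

$$U_r(z)\le C/\epsilon\qquad\text{for all }z\in\mathcal T_i(w_{k(i)}). \tag{16}$$

In particular, $\mathcal T_i(w_{k(i)})$ contains at least

$$c\,\min\Big\{\frac\epsilon\tau,\ \epsilon\sqrt m,\ \Big(\frac{\epsilon m}{\log m}\Big)^{1/3}\Big\} \tag{17}$$

points whose mutual distances exceed $r$. For the ReLU, the first term is omitted.

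*Proof.* If $r>\epsilon'/2$, then (16) follows from $U_r\le1/r$. Otherwise, combine (12), (14) and (15). The choice of $r$ gives $\sqrt{r\log m/m}\le r^2/\epsilon$, so

$$(cr^2-C\eta r)\,b_iU_r(z)\le Cr^2/\epsilon.$$

For large $C_0$ we have $C\eta\le cr/2$. Since $b_i\ge c$, this proves (16).

Now take a maximal subset of $\mathcal T_i$ with mutual distances greater than $r$. The closed balls of radius $r$ around its points cover $\mathcal T_i$. By (16), each has $\rho_i$-mass at most $Cr/\epsilon$. There are therefore at least $\epsilon/(Cr)$ of them. ∎

For the ReLU and fixed $\epsilon$, the bound (17) is of order $(m/\log m)^{1/3}$.

Inequality (16) also shows that the ties are needed to balance the gradient: no single perturbation carries more than a fraction $Cr/\epsilon$ of the attack. Once $Cr<\epsilon$, no full-batch run with a constant step size and one exact worst-case example per sample can converge. Its limit would be an equilibrium with point masses.

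**Theorem 2 (Infinite width).** Under Assumption 1, consider any equilibrium of the infinite-width model and any sample $i$.

(a) For all $z\in\mathcal T_i(w_{k(i)})$,

$$\int\frac{d\rho_i(z')}{\|z-z'\|}\le\frac C\epsilon. \tag{18}$$

Hence $\mathcal T_i(w_{k(i)})$ has diameter at least $\epsilon/C$ and Hausdorff dimension at least one. It is not a countable union of sets of finite length.

(b) Let $p=2$ and $D\ge4$. Fix the data, let $\epsilon\to0$, and choose an equilibrium for each $\epsilon$. Every weak limit point of the law of $(z-x_i)/\epsilon$ under $\rho_i$ is carried by the unit sphere. Its support contains a $(D-3)$-dimensional sphere of positive radius.

*Proof.* See Appendix D. ∎

For a fixed smooth model, a weak attack aligns with the input gradient whenever that gradient is nonzero. Part (b) shows that this picture fails for the trained infinite-width model, however small the radius.

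### D. Escaping efficiency of algorithms

At infinite width, $J$ is strongly convex and has a unique minimizer $w^\star$. Run (6) from $w_{k,0}=0$. At each iteration, every sample is assigned one exact worst-case input. Each agent then uses either $B$ uniformly drawn local samples or its full batch. As in [1], the escaping efficiency is

$$\mathrm{ER}_n=\frac1K\sum_k\mathbb E J(w_{k,n})-J(w^\star).$$

**Theorem 3 (Escaping efficiency).** Under Assumption 1, fix the data, $\lambda$, $\epsilon$ and $A$. There are $\mu_0,c_1,C_1>0$, independent of the batch size, such that all three algorithms satisfy

$$c_1\mu\le\frac1n\sum_{t<n}\mathrm{ER}_t\le C_1\mu\qquad\text{for all }\mu\le\mu_0\text{ and }n\ge\mu^{-2}. \tag{19}$$

*Proof.* See Appendix E. ∎

In the large-batch regime $1/B=O(\mu)$, the expressions of [1] are $O(\mu^2)$. Here a term of order $\mu$ remains. The equilibrium requires a continuum of adversarial examples, while each iteration supplies only one per sample.

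### E. Other architectures

We now drop Assumptions 1 and 2. Let $f(w;z)=h(\vartheta;Wz)$, where $w=(\vartheta,W)$, the matrix $W$ is unconstrained and $h$ is continuously differentiable. Take $w^0=0$, which is ordinary weight decay, and $p=\infty$.

Identify the inputs with $q\times q$ matrices. For $1\le s,t\le q$, let $E_s$ be the indicator matrix of row $s$ and $E^t$ that of column $t$.

**Theorem 4 (Any architecture).** Suppose that the $N=2q$ samples consist of positive points $x_s^+$ and negative points $x_t^-$ with

$$\|x_s^+-\tfrac54\epsilon E_s\|_\infty\le\tfrac\epsilon{16},\qquad\|x_t^-+\tfrac54\epsilon E^t\|_\infty\le\tfrac\epsilon{16}.$$

Consider an equilibrium of any of the three algorithms. If some agent $k$ satisfies $y_if(w_k;\cdot)>0$ on $\mathcal B_i$ for all $i$, then

$$\sum_i\big|\mathcal T_i(w_{k(i)})\big|\ge N^2/4.$$

*Proof.* The gradient of $f$ with respect to $W$ at input $z$ has all rows proportional to $z$. By Lemma 1, whose proof does not use the form of the model, the rows of $W_k$ lie in the span of $\bigcup_i\mathcal T_i(w_{k(i)})$. It suffices to show that $W_k$ has rank $q^2$.

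The images under $W_k$ of the cubes around $x_s^+$ and $x_t^-$ are disjoint, compact and convex. Separating them gives a vector $v$ in the row space of $W_k$ with

$$2\epsilon\|v\|_1<\langle v,x_s^+-x_t^-\rangle\le\tfrac54\epsilon\big(|v_{st}|+\|v\|_1\big)+\tfrac18\epsilon\|v\|_1.$$

Thus $|v_{st}|>\|v\|_1/2$. The $q^2$ vectors obtained in this way form a strictly diagonally dominant matrix, so they are independent. ∎

The robustness condition can be met. The function $\max_s\min_tz_{st}$ has margin at least $3\epsilon/16$ on every cube. If the architecture can uniformly approximate its multiples, then every global minimizer of $J$ is robust for small $\lambda$.

### F. Discussion

Lemma 2 adapts an idea of Balagué, Carrillo, Laurent and Raoul [12], who bound the dimension of minimizers of interaction energies through the singularity of the repulsion. Measures that maximize mean distance go back to Björck [13]. The cusp of the ReLU tangent kernel is also known [14]. What is new here is the identification of the adversary as such a repelling measure, the finite-width estimate at all equilibria, and the consequences for training.

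Theorem 4 combines two known kinds of argument. Weight decay ties the rank of a layer to the inputs it was trained on [22], and robust memorization needs a wide first layer [23].

These results do not contradict [1]. They show that its uniqueness assumption fails at every minimizer of a standard class of networks, and that the scaling it predicts changes at infinite width. The order of limits matters: Theorem 1 is informative when $\tau\ll\epsilon$ and $m\gg\epsilon^{-2}$, and it says nothing about a fixed network as $\epsilon\to0$. Its constants are not optimized and give no numerical prediction at practical widths.

## IV. Conclusion

For wide two-layer networks in the kernel regime, adversarial training creates ties at every sample. Their number grows at least like $(m/\log m)^{1/3}$, and they become uncountable at infinite width. In that limit they keep the escaping efficiency at order $\mu$ for every batch size.

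Three questions remain open. We have not shown that the exponent $1/3$ or the dimension bound of one is optimal. We do not know how the three algorithms are ordered within (19). Outside the kernel regime, we have proved that ties are forced only for the data sets of Theorem 4.

## Appendix A. Proof for Lemma 1

For the centralized method, (7) holds with $G=\mathbb 1\mathbb 1^{\sf T}/K$. Solving the fixed-point equations of consensus and diffusion gives, respectively,

$$G=\frac{\mu\lambda}{1+\mu\lambda}\sum_{t\ge0}\frac{A^t}{(1+\mu\lambda)^t},\qquad G=\mu\lambda\sum_{t\ge1}(1-\mu\lambda)^{t-1}A^t.$$

Both are convex combinations of powers of $A$. The even powers have total weight at least $1/2$ in the first case and $(1-\mu\lambda)/(2-\mu\lambda)\ge1/3$ in the second. Finally, $(A^{2t})_{kk}=\sum_l(A^t)_{kl}^2\ge1/K$. ∎

## Appendix B. Proof for Lemma 2

For a standard Gaussian vector $g\in\mathbb R^{D+1}$, the arc-cosine formula [18] states that

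$$\Theta_1(z,z'):=\mathbb E\,(g^{\sf T}\tilde z)_+(g^{\sf T}\tilde z')_+=\frac{\|\tilde z\|\|\tilde z'\|}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$

Comparing with (4), we obtain

$$\Theta=\Theta_1-\frac d{2\pi},\qquad d(z,z')=\|\tilde z\|\|\tilde z'\|\sin\theta=\|z-z'\|_{M(z')}. \tag{20}$$

Here $\|v\|_M^2=v^{\sf T}Mv$ and $M(z')=(1+\|z'\|^2)I_D-z'z'^{\sf T}$. The eigenvalues of this matrix lie in $[1,R^2]$.

The gradient of $\Theta_1$ in $\tilde z$ is bounded by $R$. Its Hessian equals

$$\frac1{\sqrt{2\pi}\,\|\tilde z\|}\,\mathbb E\big[gg^{\sf T}(g^{\sf T}\tilde z')_+\mid g^{\sf T}\tilde z=0\big],$$

which is bounded because $\|\tilde z\|\ge1$. If $z'$ lies in another set $\mathcal B_{i'}$, then $d(\cdot,z')$ has gradient at most $R$ and Hessian at most $R^2/\gamma$ on $\mathcal B_i$. Thus

$$y_i\Theta\nu=h_i-\frac{b_i}{2\pi}\int d(\cdot,z')\,d\rho_i(z'), \tag{21}$$

where $h_i$ has gradient and Hessian bounded by $C$ on $\mathcal B_i$. By (13), $|\Lambda h_i|\le Cr^2/\epsilon$.

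Fix $z'\in\mathcal B_i$, and write $v=z-z'$ and $M=M(z')$. Since $d(\cdot,z')$ is $R$-Lipschitz, removing the $e_0$ displacement from (11) changes $\Lambda d$ by at most $Cr^2/\epsilon$.

Let $\beta_a$ be the $M$-distance from $re_a$ to $\mathbb Rv$. Decompose $re_a$ along $v$ and $M$-orthogonally to it. Convexity in the first component gives

$$\tfrac12\big(\|v+re_a\|_M+\|v-re_a\|_M\big)\ge\sqrt{\|v\|_M^2+\beta_a^2}.$$

The $M$-distance dominates the Euclidean distance, and $e_1\perp e_2$. Hence $\beta_a\ge r/\sqrt2$ for at least one $a$. It follows that

$$\Lambda d(\cdot,z')\ge\frac{c\,r^2}{\max\{r,\|z-z'\|\}}-\frac{Cr^2}\epsilon.$$

Integrating against $\rho_i$ in (21) proves (14). ∎

## Appendix C. Proof for Lemma 3

Let $\widehat P$ be the empirical law of $\xi_1,\dots,\xi_m$. Besides symmetrization and the contraction principle, we use two standard facts [19].

- *Relative VC inequality.* For a class of sets of bounded VC dimension, with probability at least $1-1/(2m)$, all members satisfy $\widehat P(E)\le2P(E)+C\log m/m$. We apply it to intersections of two slabs.
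- *Talagrand's inequality.* Let $Z=\sup_h|(\widehat P-P)h|$ over functions bounded by a constant and of variance at most $s^2$. Then $Z\le C(\mathbb EZ+s\sqrt{t/m}+t/m)$ with probability at least $1-e^{-t}$.

Since $D\ge3$, the one- and two-dimensional marginals of $P$ have bounded densities. A slab $\{|\xi^{\sf T}\tilde z|\le\alpha\}$ therefore has probability at most $C\alpha$. Two slabs with parameters $(z,\alpha)$ and $(z',\alpha')$ project onto a parallelogram of area $4\alpha\alpha'/d(z,z')\le4\alpha\alpha'/\|z-z'\|$. Using the separation of the samples and $\eta\le r$, we get

$$\int P\big(|\xi^{\sf T}\tilde z|\le5r,\ |\xi^{\sf T}\tilde z'|\le2R\eta\big)\,d|\nu|(z')\le C\mathcal E,\qquad\mathcal E:=\eta r\,b_iU_r(z)+r^2. \tag{22}$$

By (9), $f(w_k;\cdot)=\frac1m\sum_jF_j$, where

$$F_j(z)=\frac{\sigma\big(\tilde z^{\sf T}(\xi_j+\kappa v_j^+)\big)-\sigma\big(\tilde z^{\sf T}(\xi_j-\kappa v_j^-)\big)}{2\kappa}.$$

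Define

$$v(\xi)=\int I(\xi,z')\tilde z'\,d\nu(z'),\qquad S(t,u)=\frac{\sigma(t+\kappa u)-\sigma(t-\kappa u)}{2\kappa},$$

$$F(\xi,z)=S\big(\xi^{\sf T}\tilde z,\ v(\xi)^{\sf T}\tilde z\big),\qquad F_\infty(\xi,z)=I(\xi,z)\,v(\xi)^{\sf T}\tilde z.$$

Then $\Theta\nu(z)=PF_\infty(\cdot,z)$. The map $u\mapsto S(t,u)$ is nondecreasing, 1-Lipschitz and zero at $u=0$.

Fix an $m^{-2}$-net of $\mathcal X$ with at most $Cm^{2D}$ points. Let $z_0$ be a net point nearest to $z$, and put $\mathcal S=\{\xi:|\xi^{\sf T}\tilde z_0|\le4r\}$. Then $\mathcal S\subset\{|\xi^{\sf T}\tilde z|\le5r\}$. Below, $z_1$ denotes any of the five points used by $\Lambda$.

*Step 1: neurons outside the slab.* If $\xi\notin\mathcal S$, then the five values $\xi^{\sf T}\tilde z_1$ have the same sign and exceed $\eta$ in magnitude. At these points, $F_\infty(\xi,\cdot)$ agrees with an affine function of slope at most $R/\lambda$. The same holds for $F_j$ when $\xi_j\notin\mathcal S$. By (13), these neurons contribute at most $Cr^2/\epsilon$ to each term on the left of (15).

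*Step 2: changes of activation.* By (10) and the Lipschitz property of $\sigma$,

$$|F_j(z_1)-F(\xi_j,z_1)|\le R^2\int\mathbb 1\{|\xi_j^{\sf T}\tilde z'|\le\eta\}\,d|\nu|(z').$$

The relative VC inequality and (22) give

$$\frac1m\sum_{j:\,\xi_j\in\mathcal S}|F_j(z_1)-F(\xi_j,z_1)|\le C\Big(\mathcal E+\frac{\log m}m\Big).$$

*Step 3: sampling error.* We claim that, with probability at least $1-1/(2m)$,

$$\big|(\widehat P-P)\big[\mathbb 1_{\mathcal S}F(\cdot,z_1)\big]\big|\le C\sqrt{r\log m/m} \tag{23}$$

for all net points $z_0$, all $z_1\in\mathcal X$ and all signed measures $\nu$ on $\mathcal X$ of total variation at most $1/\lambda$.

First fix $z_0$ and $z_1$ in the net, and let $Z$ be the supremum of the left side over $\nu$. Let $\omega_j$ be independent random signs. Apply symmetrization, then contraction to remove $S$, then linearity in $\nu$. This gives

$$\mathbb EZ\le C\,\mathbb E\sup_{z'}\Big|\frac1m\sum_j\omega_j\mathbb 1_{\mathcal S}(\xi_j)I(\xi_j,z')\Big|.$$

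By Sauer's lemma, there are at most $(m+1)^{D+1}$ patterns $(I(\xi_j,z'))_j$. The maximal inequality for finitely many Rademacher sums therefore yields

$$\mathbb EZ\le C\,\mathbb E\sqrt{\widehat P(\mathcal S)\log m/m}\le C\sqrt{r\log m/m}.$$

The functions in (23) are bounded by $R^2/\lambda$ and have variance at most $Cr$. Talagrand's inequality with $t=C\log m$, together with a union bound, proves (23) on the net. Here we used $r\ge m^{-1/2}\ge\log m/m$. Since $F(\xi,\cdot)$ is $C\sqrt m$-Lipschitz, passing to arbitrary $z_1$ adds only $Cm^{-3/2}$.

*Step 4: cancellation of the nonlinear remainder.* Put $T(t,u)=S(t,u)-\mathbb 1\{t>0\}u$. This function is 1-Lipschitz in $u$, and it vanishes when $|t|>\eta$ and $|u|\le R^2/\lambda$. In particular, $(F-F_\infty)(\cdot,z_1)$ vanishes outside $\mathcal S$. The identity $\sigma(t)-\sigma(-t)=t$ gives $T(-t,u)=-T(t,u)$ for $t\ne0$.

Let $\xi'$ be the reflection of $\xi$ in the hyperplane $\tilde z_1^\perp$. This reflection preserves $P$, so

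$$\big|P(F-F_\infty)(\cdot,z_1)\big|\le\frac R2\,\mathbb E\big[\mathbb 1\{|\xi^{\sf T}\tilde z_1|\le\eta\}\,\|v(\xi)-v(\xi')\|\big].$$

On the indicated event, $\|\xi-\xi'\|\le2\eta$ and $|\xi^{\sf T}\tilde z|\le3r$. Thus $I(\xi,z')\ne I(\xi',z')$ forces $|\xi^{\sf T}\tilde z'|\le2R\eta$. By (22), the right side is at most $C\mathcal E$.

Adding Step 1 to the errors of Steps 2–4 at the five points proves (15). Neither random event depends on the equilibrium, the graph or the step size. ∎

## Appendix D. Proof for Theorem 2

(a) Here $f(w_k;\cdot)=\Theta\nu$ exactly. Hence (12) and (14) give $U_r(z)\le C/\epsilon$ for all small $r$. Monotone convergence yields (18), and the diameter bound follows.

Integrating (18) shows that $\iint\|z-z'\|^{-1}d\rho_i\,d\rho_i<\infty$. A measure with this property assigns zero mass to every set of finite one-dimensional Hausdorff measure [20, Thm. 8.7]. Since $\rho_i(\mathcal T_i)=1$, the remaining claims follow.

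(b) Let $\rho$ be a limit point of the rescaled measures. Pass to a subsequence along which also $b_i/(2\pi)\to b>0$ and $\nabla h_i(x_i)\to g$, with $h_i$ as in (21). Put $M=M(x_i)$. By (20) and (21), uniformly on the unit ball,

$$\frac{y_if(w_k;x_i+\epsilon u)-h_i(x_i)}\epsilon\longrightarrow\Psi_\rho(u):=g^{\sf T}u-b\int\|u-u'\|_M\,d\rho(u').$$

Each $\rho_i$ is carried by minimizers, so

$$\int\Psi_\rho\,d\rho=\min_{\|u\|\le1}\Psi_\rho(u). \tag{24}$$

By (18) and lower semicontinuity, $\iint\|u-u'\|^{-1}d\rho\,d\rho\le C$. Thus $\rho$ gives zero mass to lines and circles. The function $\|\cdot-u'\|_M$ is strictly convex along any line that avoids $u'$, so $\Psi_\rho$ is strictly concave. By (24), $\rho$ is carried by the unit sphere.

Choose a two-dimensional subspace containing $g$ and $x_i$. Let $\rho'$ be the image of $\rho$ under an orthogonal map that fixes this subspace pointwise. The map preserves $g$ and $\|\cdot\|_M$, so $\rho'$ also satisfies (24). Therefore

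$$0\ge\int(\Psi_\rho-\Psi_{\rho'})\,d(\rho-\rho')=-b\iint\|u-u'\|_M\,d(\rho-\rho')(u)\,d(\rho-\rho')(u').$$

The last expression is $b$ times the energy distance between $\rho$ and $\rho'$. For a Euclidean norm, this distance is positive unless the measures coincide [21]. Hence $\rho=\rho'$.

The subspace meets the unit sphere in a circle, so some point of the support lies outside it. The orbit of that point is a $(D-3)$-dimensional sphere contained in the support. ∎

## Appendix E. Proof for Theorem 3

Constants in this appendix may depend on $\epsilon$ and $A$, but not on the batch size.

*Upper bound.* The data terms in (5), and their mini-batch versions, have norm at most $R$. The average $\bar w_t$ of the models obeys

$$\bar w_{t+1}=(1-\mu\lambda)\bar w_t+\mu\bar u_t,$$

where $\bar u_t$ is the average data term. Hence $\|\bar w_t\|\le R/\lambda$. For small $\mu$, both $A-\mu\lambda I_K$ and $(1-\mu\lambda)A$ contract $\mathbb 1^\perp$ by a fixed factor. Thus $\|w_{k,t}-\bar w_t\|\le C\mu$.

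Each $J_k$ is convex and Lipschitz on bounded sets. Expanding the square gives

$$\mathbb E\|\bar w_{t+1}-w^\star\|^2\le\mathbb E\|\bar w_t-w^\star\|^2-2\mu\,\mathrm{ER}_t+C\mu^2.$$

Summing over $t<n$ proves the upper bound for $n\ge\mu^{-2}$.

*Linear growth of the risk.* Let $\rho_i$ and $a_i$ belong to the centralized equilibrium $w^\star$, and put $\beta_i=a_i/(KN_{k(i)})$. Then

$$\lambda w^\star=\sum_i\beta_iy_i\int\phi\,d\rho_i.$$

For a parameter vector $h$, write $h(z)=\langle h,\phi(z)\rangle$ and define the seminorm

$$|h|_\star=\sum_i\beta_i\int\Big|h(z)-\int h\,d\rho_i\Big|\,d\rho_i(z).$$

Restrict the attack on sample $i$ to $\operatorname{supp}\rho_i$, and use the convexity of $\ell$ and of the penalty. This gives

$$J(w^\star+h)-J(w^\star)\ge\sum_i\beta_i\Big(\int y_ih\,d\rho_i-\min_{\operatorname{supp}\rho_i}y_ih\Big)\ge\frac12|h|_\star. \tag{25}$$

The last step uses $\mathbb E|X-\mathbb EX|=2\mathbb E(\mathbb EX-X)_+\le2(\mathbb EX-\min X)$.

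Let $\mathbf z_t=(z_{i,t})_i$ be the assigned worst-case inputs. Let $v_t$ be the conditional mean of $(\bar w_{t+1}-\bar w_t)/\mu$ before the batches are drawn. By (25), the triangle inequality and Jensen's inequality,

$$\mathrm{ER}_t+\mathrm{ER}_{t+1}\ge\frac\mu2\,\mathbb E|v_t|_\star. \tag{26}$$

The coefficients $a_i$ are Lipschitz functions of the model, so

$$v_t=V(\mathbf z_t)+O\big(\|\bar w_t-w^\star\|+\mu\big),\qquad V(\mathbf z)=\sum_i\beta_iy_i\Big(\phi(z_i)-\int\phi\,d\rho_i\Big). \tag{27}$$

*Lower bound.* The map $\phi$ is continuous by (4). Also, $\nu\mapsto\int\phi\,d\nu$ is injective on finite signed measures on $\mathcal X$. Indeed, if the last coordinate of this integral vanishes, then $\nu$ vanishes on almost every half-space, and the Cramér–Wold theorem gives $\nu=0$.

Suppose the lower bound in (19) fails. Then there is a sequence of runs with $\mu\to0$, $n\ge\mu^{-2}$ and $\frac1n\sum_{t<n}\mathrm{ER}_t=o(\mu)$. By strong convexity, the expected error in (27) tends to zero on time average.

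Let $\Pi$ be a weak limit of the laws of $\mathbf z_t$ averaged over $t<n-1$. Such a limit exists because $\prod_i\mathcal B_i$ is compact. Inequality (26) gives $\int|V|_\star\,d\Pi=0$. Moreover, $\sum_{t<n-1}\mathbb Ev_t=\mathbb E\bar w_{n-1}/\mu$ and $n\mu\to\infty$, so $\int V\,d\Pi=0$.

By injectivity and the disjointness of the sets $\mathcal B_i$, the $i$th marginal of $\Pi$ is $\rho_i$. We can therefore choose $\mathbf z$ with $z_i\in\operatorname{supp}\rho_i$ for all $i$ and $|V(\mathbf z)|_\star=0$. For $h=V(\mathbf z)$, the continuous function $h(\cdot)$ is then constant on each $\operatorname{supp}\rho_i$. Hence

$$\|h\|^2=\sum_i\beta_iy_i\Big(h(z_i)-\int h\,d\rho_i\Big)=0.$$

Injectivity now forces each $\rho_i$ to be the point mass at $z_i$, which contradicts (18). ∎
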